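# Gradient Descent Can Learn What Shallow Networks Cannot Even Weakly Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

Malach and Shalev-Shwartz conjectured that gradient-based training of deep networks succeeds only on problems that shallow networks can approximate. Malach, Yehudai, Shalev-Shwartz and Shamir proved a version of this for the hinge loss in fixed dimension. We show that the conjecture fails in high dimension, even if the shallow network is only asked to beat the trivial predictor by an inverse polynomial. The learner is a fully connected GELU or SiLU network with Gaussian initialization, and all its layers are trained together by gradient descent on the logistic loss. In polynomially many steps, and with probability close to one half, it reaches zero error on a problem that no constant-depth ReLU network of polynomial width weakly approximates. This holds assuming $\mathrm{NC}^1\not\subseteq\mathrm{TC}^0$, and it is unconditional for two-layer networks with polynomial weights. More generally, with a variance-preserving initialization, a class closed under affine changes of the input can certify that gradient descent fails only if it weakly approximates every polynomial-size circuit.

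## 1 Introduction

Depth separation theorems exhibit functions that deep networks represent efficiently and shallow networks do not (Eldan and Shamir, 2016; Telgarsky, 2016; Safran, 2026). They explain the usefulness of depth only if training can find such functions.

Malach and Shalev-Shwartz (2019) conjectured that it cannot: a distribution that shallow networks fail to approximate should be unlearnable by gradient methods at any depth. Malach et al. (2021) formalized this as *weak dependence*. Whenever gradient descent succeeds, some shallow network should have an inverse-polynomial advantage over the trivial predictor. They proved a statement of this kind for the hinge loss, differentiable activations and uniform inputs of fixed dimension, and they left growing dimension open.

The reasoning behind the conjecture is appealing. A random network carries only simple features. If none of them correlates with the labels, then the gradient says nothing about the target, and training cannot begin.

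However, the gradient of the logistic loss also has a term that does not involve the labels. We show that this term alone can turn a random network into an arbitrary circuit, which is selected by the geometry of the inputs. Our contributions are the following.

1. **Learning without a shallow signal.** Take a target with a small circuit and no low-degree correlations. We embed each input by a random affine map, which gives a shallow network nothing that its first layer could not already compute. Gradient descent then reaches zero error (Theorem 1).
2. **No weak dependence on any constant depth.** Under a standard circuit separation, gradient descent learns a problem that no constant-depth ReLU network of polynomial width weakly approximates, whatever its weights (Theorem 3). For problems of our form, a circuit separation is also necessary.
3. **An unconditional example.** After the embedding, gradient descent learns the function that Malach et al. (2021) use to strongly separate depth two from depth three. Two-layer networks still have exponentially small advantage (Theorem 4).

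### 1.1 Related Works

**Hardness of learning with gradient descent.** Shalev-Shwartz et al. (2017) and Malach and Shalev-Shwartz (2019) derive failures of training from uninformative gradients. Abbe et al. (2022) show that, on uniform Boolean inputs, noisy gradient descent needs an initial alignment with the target. Barzilai and Shamir (2026) prove lower bounds for plain SGD on multi-index models. These results concern specific families of input distributions, and ours lies outside them.

**Separations with a learning guarantee.** Safran and Lee (2022), Ren et al. (2023) and Nichani et al. (2023) separate trained three-layer networks from two-layer networks. Ren et al. (2026) separate logarithmic from constant depth, using layerwise coordinate descent on a special architecture, against networks with smooth activations and controlled spectral norms. Daniely (2026) learns hierarchies of polynomial depth by layerwise training with intermediate labels. The last two works start from a low-degree part of the target, which a shallow network can fit, so they are consistent with weak dependence.

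**Computation through training.** Abbe and Sandon (2020) and Abbe et al. (2021) emulate general algorithms by SGD, using designed networks and initializations. Helpful input distributions are studied by Daniely and Malach (2020) and Medvedev et al. (2026), and the idea of encoding a target in the training distribution is not new. Our task is to do so for a generic random network while giving shallow networks no advantage at all.

**Techniques.** We use the lazy regime (Jacot et al., 2018; Chizat et al., 2019), a single large step (Ba et al., 2022; Damian et al., 2022), Gaussian conditioning (Bayati and Montanari, 2011; Yang, 2020), and an estimate for matrix products from Du and Hu (2019).

## 2 Definitions and Notations

### 2.1 Preliminaries

Norms are Euclidean for vectors and spectral for matrices, and $t_+=\max\{t,0\}$. Circuits consist of NAND gates of fan-in two, their size counts the inputs, and $+1$ stands for true. Complexity classes are nonuniform.

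**Definition 1.** A $C^\infty$ function $\sigma$ is a **smooth ReLU** if $\sigma(0)=0$, $\sigma''(0)>0$, $\sigma(t)-\sigma(-t)=t$, and $\sigma(t)-t_+$ is bounded.

Examples are GELU, SiLU and the shifted softplus $\log(1+e^t)-\log 2$. We fix such a $\sigma$.

**Definition 2.** The learner has $L$ hidden layers of width $m$ and no bias terms:
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad g_\theta(x)=W_{L+1}h_L .$$
Under **standard initialization with gain $\alpha\in(0,2]$**, the weights are independent $\mathcal N(0,\alpha^2/\text{fan-in})$.

The gains $1$ and $\sqrt2$ give the Xavier and He scalings. Since $\sigma'(0)=1/2$, gain $2$ preserves the variance of small signals. The learner is trained on the logistic loss $\log(1+e^{-yg})$.

### 2.2 Weak Approximation and Weak Dependence

Following Malach et al. (2021), we measure approximation by the hinge loss $L_{f(\mathcal D)}(h)=\mathbb E_{x\sim\mathcal D}(1-f(x)h(x))_+$. A *problem* is a sequence $(f_n,\mathcal D_n)$ of $\pm1$-valued targets and input distributions.

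**Definition 3.** A sequence of classes $\mathcal H=\{\mathcal H_n\}$ **weakly approximates** a problem if, for some constant $c$ and all large $n$,
$$\inf_{h\in\mathcal H_n}L_{f_n(\mathcal D_n)}(h)\le1-n^{-c}.$$

**Definition 4.** Gradient descent **learns** a problem if, for all large $n$, with probability at least $1/3$ it returns $g$ with $f_ng\ge1$ on the support of $\mathcal D_n$. The network size, number of steps, step sizes and batch size must be polynomial in $n$. Gradient descent **weakly depends** on $\mathcal H$ if $\mathcal H$ weakly approximates every problem that it learns.

Requiring zero error makes weak dependence harder to refute. The success probability can be raised by independent restarts.

## 3 Gradient Descent Learns Without a Shallow Signal

Fix bounds $s\ge k\ge1$ on the size and depth of a circuit, and fix $\epsilon\in(0,1/2)$. For a large constant $C$, depending only on $\sigma$ and $\alpha$, set
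$$M=\frac{s\,(2/\alpha)^k}{\epsilon},\qquad L=6k+3,\qquad m=\lceil M^C\rceil,\qquad \rho=m^{-C}.$$
The input dimension is $d=(3k+2)(3s+7)-1$.

The algorithm starts from standard initialization and updates all weights together. It takes $\lceil\rho^{-38.9}\rceil$ steps of size $\rho^{30}/m$, followed by one step of size $\rho^{-12}/m$. It may use population gradients or fresh mini-batches of size at least $\rho^{-50}$. It knows nothing about the target beyond $s$ and $k$.

For $b\in\{\pm1\}^n$, write $\bar b=(1,1,b,0,\dots,0)\in\mathbb R^d$.

**Theorem 1.** *Let $f:\{\pm1\}^n\to\{\pm1\}$ have a circuit of size at most $s$ and depth at most $k$. There is a random affine map $\Xi:\mathbb R^n\to\mathbb R^d$, which always satisfies*
$$\|\Xi(b)/\rho-\bar b\|\le\epsilon\qquad\text{for all }b\in\{\pm1\}^n,$$
*with the following property. Let $\mathcal D$ be any distribution on $\{\pm1\}^n$ such that*
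$$\Big|\mathbb E_{b\sim\mathcal D}\,f(b)\prod_{i\in I}b_i\Big|\le\rho^{21}\qquad\text{whenever }|I|\le20. \tag{1}$$
*Run the algorithm on examples $(x,y)=(\Xi(b),f(b))$, where $b\sim\mathcal D$ and $\Xi$ are drawn independently for each example. With probability at least $1/2-\epsilon$, the final network satisfies $y\,g(x)\ge1/\epsilon$ on every example in the support.*

Every parameter is polynomial in $M$. So the cost is polynomial in $s/\epsilon$ for every gain when $k=O(\log s)$, and for every depth when $\alpha=2$. The label is a function of $x$, since $b$ can be read off the signs of $n$ coordinates.

The full proof is in Appendices A–D. It rests on two ideas.

*A large step can install a circuit.* Let $G(\theta)$ be the vector of Taylor coefficients of $g_\theta$ at the origin, up to degree four. Let $p$ be the coefficient vector of a multilinear polynomial. A large step along $\nabla_\theta\langle p,G\rangle$ makes each weight matrix nearly low-rank. Its rows are spanned by Taylor coefficients of the forward activations, and its columns by Taylor coefficients of the backward signals. These vectors are random, but in a wide network only their joint statistics matter. We choose $p$ so that each pair of layers applies a prescribed quadratic map, and so that errors die out instead of accumulating.

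*Small steps can turn the gradient in that direction without using labels.* We place the inputs on a level set $\{q=\kappa\}$, where $\kappa$ is tiny and $q$ is essentially the image of $p$ under the tangent kernel. The label-free part of the loss pushes the output towards zero. It quickly removes every component of the output that is noticeable on this set. What remains is a multiple of $q$, which decays far more slowly. Gradient descent then moves in the shortest direction that changes the output by a multiple of $q$, and that direction is $\pm\nabla_\theta\langle p,G\rangle$.

**Remark.** Some comments on the scope of Theorem 1:

1. The law of $\Xi$ depends on the circuit, but not on $\mathcal D$ or on the initialization. The labels have no noticeable effect on the trajectory. The target reaches the network through the input distribution.
2. The label-free dynamics cannot distinguish $g$ from $-g$. This is why the success probability is about $1/2$.
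3. The hinge loss is linear for $|g|<1$, so there it has no label-free term. Theorem 1 does not contradict the theorem of Malach et al. (2021).
4. We have not optimized the exponents.

## 4 Gradient Descent Does Not Weakly Depend on Shallow Networks

Let $(f',\mathcal D')$ be the target and input distribution on $\mathbb R^d$ produced by Theorem 1. Since $\Xi$ is independent of $b$, every predictor $h$ satisfies
$$L_{f'(\mathcal D')}(h)=\mathbb E_\Xi\,L_{f(\mathcal D)}(h\circ\Xi). \tag{2}$$
Composition with an affine map changes neither the depth nor the width of a network. So the new problem is at least as hard to approximate as the old one.

Let $\mathcal C_\alpha$ denote $\mathrm{P/poly}$ if $\alpha=2$, and $\mathrm{NC}^1$ otherwise.

**Corollary 2.** *Suppose that gradient descent weakly depends on $\mathcal H$. Then the functions $\pm h\circ\Xi$, with $h\in\mathcal H$ and $\Xi$ affine, weakly approximate every target in $\mathcal C_\alpha$ under every sequence of distributions.*

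*Proof.* Multiply the target by the parity of 21 new independent uniform bits. This enforces (1), so gradient descent learns the problem given by Theorem 1 with $\epsilon=1/6$. Hence $\mathcal H$ weakly approximates that problem. In (2), fix the best values of $\Xi$ and of the new bits. ∎

### 4.1 Networks of any constant depth

**Theorem 3.** *Assume $\mathcal C_\alpha\not\subseteq\mathrm{TC}^0$. Then gradient descent learns a problem that is not weakly approximated by any class of ReLU networks of constant depth and polynomial width, with arbitrary real weights and biases.*

The proof, in Appendix E, uses the minimax theorem to turn worst-case hardness into a hard distribution.

The assumption is necessary for problems of this form. If $f\in\mathrm{TC}^0$, then a constant-depth ReLU network can recover $b$ from $\Xi(b)$ and evaluate $f$ exactly. Thus, for $\alpha=2$, the construction gives a counterexample against all constant depths if and only if $\mathrm{P/poly}\ne\mathrm{TC}^0$.

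### 4.2 Depth-2 networks

Let $F_n(b,b')=\prod_{i=1}^n(b_i\vee b_i')$, with $(b,b')$ uniform on $\{\pm1\}^{2n}$.

**Theorem 4.** *For every gain $\alpha\in(0,2]$, gradient descent on a network of depth $O(\log n)$ learns the problem that Theorem 1 produces from $F_n$. On this problem, every two-layer network with polynomial width, polynomial weights and a fixed Lipschitz activation has hinge loss at least $1-2^{-\Omega(n)}$.*

This statement needs no complexity assumption. Its proof is also in Appendix E.

## 5 Discussion and Future Work

Weak approximation by shallow networks is not a general prerequisite for successful training. A lower bound that is meant to cover all input distributions must control the label-free dynamics. It is not enough to show that the labels are invisible at initialization.

Our distribution is engineered, its inputs have small norm, and the step size schedule has two phases. We make no claim that this mechanism operates on natural data. It remains open whether the result holds for exact ReLU activations, with trainable biases, or with a constant step size. It is also open whether ordinary training can learn a target with exponentially many oscillations that shallow networks cannot weakly approximate. Such an example could remove the assumption from Theorem 3.

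## Appendix A. The Network Near Its Initialization

**Conventions.** Implied constants depend on $\sigma$ and $\alpha$, but not on $C$ or on the layer. We use three scales:

- $\mathrm{poly}$ denotes a quantity bounded by $(M\log m)^{O(1)}$. This covers $d$, $L$, $(2/\alpha)^L$, $1/\epsilon$ and $\log(1/\rho)$.
- $\nu=m^{-1/5}$.
- $O^*(\cdot)$ hides factors $m^{O(1)}$.

The constant $C$ is chosen last. So each $\mathrm{poly}$ below is smaller than any fixed positive power of $m$ that we need, and each $m^{O(1)}$ is smaller than any fixed positive power of $1/\rho$ that we need.

We use the parameter $\vartheta=\sqrt m(\theta-\theta_0)$, which multiplies step sizes by $m$. The symbols $\nabla$ and $D$ refer to $\vartheta$ unless another variable is indicated. Let $\mathfrak B=\{\|\vartheta\|\le R\}$, where $R\le\mathrm{poly}$ is fixed in Appendix D.

For a function $F(x)$ and a multi-index $a$, let $F^a$ be the Taylor coefficient of $x^a$ at $0$. Sets of variables are identified with $0/1$ multi-indices. Let $\mathcal I=\{a:1\le|a|\le4\}$, identify $\mathbb R^{\mathcal I}$ with polynomials, and put $G=(g^a)_{a\in\mathcal I}$. On $\mathbb R^m$ we write $\langle\cdot,\cdot\rangle_m=\langle\cdot,\cdot\rangle/m$, with norm $\|\cdot\|_m$.

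The backward signals are
$$u_L=\tfrac{\sqrt m}{\alpha}W_{L+1}^\top,\qquad \delta_l=\sigma'(z_l)\odot u_l,\qquad u_l=W_{l+1}^\top\delta_{l+1}.$$
Then
$$\nabla_{W_l}g=\tfrac{\alpha}{\sqrt m}\,\delta_lh_{l-1}^\top\quad(l\le L),\qquad \nabla_{W_{L+1}}g=h_L^\top. \tag{3}$$

### A.1 Ideal neurons

An *ideal neuron* of layer $l$ consists of two independent power series $Z_l(x)$ and $U_l(x)$ with centered, jointly Gaussian coefficients. All series are truncated at degree four. Put $H_l=\sigma(Z_l)$ and $\Delta_l=\sigma'(Z_l)U_l$. The laws are defined by $Z_1(x)=\langle w,x\rangle$ with $w\sim\mathcal N(0,\alpha^2I/d)$, a constant $U_L\sim\mathcal N(0,1)$, and
$$\mathbb E Z_{l+1}^aZ_{l+1}^{a'}=\alpha^2\,\mathbb E H_l^aH_l^{a'},\qquad \mathbb E U_l^aU_l^{a'}=\alpha^2\,\mathbb E\Delta_{l+1}^a\Delta_{l+1}^{a'}.$$

The function $\psi(t)=\sigma(t)-t/2$ is even and vanishes at $0$. Hence the coefficients have a triangular form:
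$$\begin{aligned}H^a&=\tfrac12Z^a+(\text{a polynomial in lower-order coefficients of }Z),\\ \Delta^a&=\tfrac12U^a+(\text{lower-order coefficients of }U\text{ times polynomials in those of }Z).\end{aligned} \tag{4}$$
The same formulas hold entrywise for $z,h,u,\delta$.

Let $\Sigma_l(x,x')=\mathbb EH_l(x)H_l(x')$, and define
$$K(x,x')=\Sigma_L(x,x')+\alpha^2\sum_{l=2}^L\mathbb E[\Delta_l(x)\Delta_l(x')]\,\Sigma_{l-1}(x,x').$$
We truncate these kernels at degree four in each argument and view them as matrices indexed by $\mathcal I$.

**Lemma 5.**

1. *The laws of $Z_l$ and $U_l$ are invariant under orthogonal changes of $x$. Coefficients indexed by distinct sets are independent.*
2. *All coefficients have variance at most $\mathrm{poly}$. The variances of $Z_l^{\{i\}}$, of $U_l^\emptyset$, and, for $l<L$, of $U_l^{\{i\}}$ are at least $1/\mathrm{poly}$.*
3. *$I/\mathrm{poly}\preceq\Sigma_L\preceq K\preceq\mathrm{poly}\cdot I$.*
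4. *For a set $S$, column $S$ of $K$ is the polynomial $(k_2+k'\|x\|^2)x^S$ if $|S|=2$, and $k_{|S|}x^S$ if $|S|\in\{3,4\}$. Here $k_2,k_3,k_4\in[1/\mathrm{poly},\mathrm{poly}]$ and $k'$ do not depend on $S$.*

*Proof.* Invariance follows by induction on the layer. Flipping a coordinate that lies in exactly one of two sets shows that the corresponding Gaussians are uncorrelated.

By (4), passing to the next layer multiplies a standard deviation by at most $\alpha/2\le1$ and adds a term controlled by coefficients already bounded. Induction on the order, first for $Z$ and then for $U$, gives the upper bounds. For the lower bounds,
$$\operatorname{Var}Z_l^{\{i\}}=(\alpha/2)^{2l-2}\alpha^2/d,\qquad\operatorname{Var}U_l^\emptyset=(\alpha/2)^{2L-2l},$$
and $\Delta^{\{i\}}=U^{\{i\}}/2+\sigma''(0)U^\emptyset Z^{\{i\}}$.

For part 3, put $\Sigma_0=\langle x,x'\rangle/d$. The first Wiener chaos component of $H_l$ is $Z_l/2$. The second is $e_l(x)(Z_l^2-\mathbb EZ_l^2)$, where $e_l$ has constant term $\sigma''(0)/2$ and coefficients at most $\mathrm{poly}$. Hence
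$$\Sigma_l\succeq\tfrac{\alpha^2}4\Sigma_{l-1}+2\alpha^4e_l(x)e_l(x')\,\Sigma_{l-1}(x,x')^2 .$$
Use both terms for $l=1,2$ and only the first term afterwards. This gives
$$\Sigma_L\succeq\frac1{\mathrm{poly}}\sum_{j=1}^4\tilde e_j(x)\tilde e_j(x')\langle x,x'\rangle^j,$$
where each $\tilde e_j$ has constant term $\Omega(1)$ and coefficients at most $\mathrm{poly}$. The polynomials $\tilde e_{|a|}(x)x^a$ form a block triangular matrix with four scalar diagonal blocks. Its inverse therefore has norm at most $\mathrm{poly}$, which proves the lower bound. The other two inequalities follow from the definition of $K$ and part 2.

Finally, by invariance $K$ is a polynomial in $\langle x,x'\rangle$, $\|x\|^2$ and $\|x'\|^2$. Extracting the coefficient of $x'^S$ gives part 4. The numbers $k_j$ are diagonal entries of $K$. ∎

For a vector $\mu$ indexed by sets $V$ with $|V|\le3$, and for a set $S$ with $1\le|S|\le4$, define
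$$\Phi_l(\mu)_S=\mathbb E\big[H_l^S\,\langle\mu,\Delta_l\rangle_+\big]=\tfrac12\,\mathbb E\big[H_l^S\,|\langle\mu,\Delta_l\rangle|\big].$$
The two expressions agree because $\Delta_l$ is odd in $U_l$.

### A.2 The finite network

**Lemma 6.** *With probability at least $1-\epsilon/4$, the following hold for all $\vartheta\in\mathfrak B$.*

1. *For $\|x\|\le1/m$, all derivatives of $g$ in $(x,\vartheta)$ of order at most $25$ are $O^*(1)$.*
2. *$\|h_l^a\|_m,\|\delta_l^a\|_m\le\mathrm{poly}$ for $|a|\le4$.*
3. *$\|DG\,DG^\top-K\|\le\nu$.*
4. *$\big|\langle h_l^S,(\sum_V\mu_V\delta_l^V)_+\rangle_m-\Phi_l(\mu)_S\big|\le\nu\|\mu\|$ for all $l,S,\mu$.*

*Moreover, with the same probability over the initial hidden layers, the initial $G$ is conditionally a centered Gaussian with covariance between $I/\mathrm{poly}$ and $\mathrm{poly}\cdot I$.*

*Proof.* Each random estimate below fails with probability at most $e^{-\Omega(\log^2m)}$, and we take a union bound.

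*Matrix products.* For a fixed unit vector $v$ and $2\le i\le j\le L$, the quantity $\alpha^{-2(j-i+1)}\|W_j\cdots W_iv\|^2$ is a product of at most $L$ independent copies of $\chi_m^2/m$. For $r=\lceil m/L\rceil$, its $r$-th moment is at most $e^{Lr(r-1)/m}\le e^r$. So it exceeds $5e^2$ with probability at most $(5e)^{-r}$. Split the coordinates into $L$ groups of size at most $r$, and take a $1/2$-net of size $5^r$ in each. We obtain
$$\|W_j\cdots W_i\|\le O(\sqrt L)\,\alpha^{j-i+1}.$$

Stack the layers into vectors $z$ and $u$. Unrolling the recursions gives
$$z=Ax+\Psi\,\psi(z),\qquad u=u(0)+\Psi^\top(\psi'(z)\odot u), \tag{5}$$
where $A_l=2^{1-l}W_l\cdots W_1$, and $\Psi_{l,j}=2^{j+1-l}W_l\cdots W_{j+1}$ for $j<l$ and is zero otherwise. Since $\alpha\le2$, we have $\|\Psi\|\le\mathrm{poly}$ and $\|A\|,\|u(0)\|\le\mathrm{poly}\sqrt m$.

In $\mathfrak B$ each matrix moves by at most $R/\sqrt m$. Expand each product according to its number of perturbed factors and sum the geometric series. This shows that $\Psi$ moves by at most $\mathrm{poly}/\sqrt m$, while $A$ and $u(0)$ move by at most $\mathrm{poly}$.

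*Smoothness.* We have $\psi(t)=O(t^2)$ near zero. Continuity along rays in (5) gives $\|z\|\le\mathrm{poly}/\sqrt m$ for $\|x\|\le1/m$. Thus $\|\Psi\operatorname{diag}\psi'(z)\|\le1/2$. Derivatives of bounded order of $A$ and $\Psi$ are $O^*(1)$, by the bound on products. Implicit differentiation of (5) proves part 1.

*Forward coupling at initialization.* We construct vectors $Z_l^a\in\mathbb R^m$ whose $m$ rows are independent with the ideal law. Start from $Z_1=z_1$. Given $Z_l$, form $H_l$ entrywise. Its normalized Gram matrix is within $\mathrm{poly}/\sqrt m$ of $\Sigma_l$. Polar decomposition, with the inequality $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$, gives vectors $\tilde H_l^a$ whose Gram matrix is exactly $\Sigma_l$ and which satisfy $\|\tilde H_l^a-H_l^a\|_m\le\mathrm{poly}\cdot m^{-1/4}$. Set $Z_{l+1}^a=W_{l+1}\tilde H_l^a$. These vectors have the required law.

Given the earlier layers, $z_{l+1}^a-Z_{l+1}^a$ has independent Gaussian entries with standard deviation $\alpha\|h_l^a-\tilde H_l^a\|_m$. Its $\|\cdot\|_m$ norm is at most $1+1/L$ times this number, and its supremum norm is at most $\log m$ times this number.

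Let $\varepsilon_{l,j}$ be the largest $\|z_l^a-Z_l^a\|_m$ with $|a|\le j$. We induct on $j$, so lower-order coefficients are already known to have supremum norm at most $\mathrm{poly}$. Then (4) gives
$$\varepsilon_{l+1,j}\le(1+1/L)\,\varepsilon_{l,j}+\mathrm{poly}\cdot(\varepsilon_{l,j-1}+m^{-1/4}). \tag{6}$$
Since $j\le4$, all these errors are at most $\mathrm{poly}\cdot m^{-1/4}$.

*Backward coupling at initialization.* Let $\Pi_l$ project onto the span of all $h_l^a$ and $\tilde H_l^a$. Its rank is at most $\mathrm{poly}$. Put
$$\tilde W_{l+1}=W_{l+1}(I-\Pi_l)+W^\circ_{l+1}\Pi_l,$$
where $W_{l+1}^\circ$ is an independent copy of $W_{l+1}$. The forward construction uses only $W_1$ and the matrices $W_{l+1}\Pi_l$. The matrices $\tilde W_{l+1}$ have the original Gaussian law and are independent of these and of one another.

Start from $U_L=u_L$. Given $U_{l+1}$, form $\Delta_{l+1}$, correct its Gram matrix as above, and set $U_l^a=\tilde W_{l+1}^\top\tilde\Delta_{l+1}^a$. The rows of $(Z_l,U_l)$ are then independent ideal neurons, and
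$$u_l^a-U_l^a=\tilde W_{l+1}^\top(\delta_{l+1}^a-\tilde\Delta_{l+1}^a)-\Pi_l\tilde W_{l+1}^\top\delta_{l+1}^a+\Pi_lu_l^a .$$

By (5) and induction on $|a|$, the vector $u_l^a$ is the image of the standard Gaussian $u_L$ under a matrix of norm at most $\mathrm{poly}$. This matrix and $\Pi_l$ are independent of $u_L$. So the last term has $\|\cdot\|_m$ norm at most $\mathrm{poly}/\sqrt m$. The matrix $\tilde W_{l+1}$ is independent of $\Pi_l$, $\delta_{l+1}$ and $\tilde\Delta_{l+1}$. Hence the middle term obeys the same bound, and the first term has norm at most $(1+1/L)\alpha\|\delta_{l+1}^a-\tilde\Delta_{l+1}^a\|_m$. By (4), the backward errors satisfy (6) with the layers reversed. They too are at most $\mathrm{poly}\cdot m^{-1/4}$.

*Moving within $\mathfrak B$.* Take Taylor coefficients in (5) and induct on their order. Each $z^a$ moves by at most $\mathrm{poly}$ in Euclidean norm, so its supremum norm stays at most $\mathrm{poly}$. In the equation for $u^a$, write each initial lower-order coefficient as its ideal version, which has supremum norm at most $\mathrm{poly}$, plus the coupling error. It follows that $u_l^a$ moves by at most $\mathrm{poly}\cdot m^{-1/4}$ in $\|\cdot\|_m$. Throughout $\mathfrak B$, therefore,
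$$\|h_l^a-H_l^a\|_m,\ \|\delta_l^a-\Delta_l^a\|_m\le\mathrm{poly}\cdot m^{-1/4}.$$

This gives part 2. With (3) it gives part 3, since the first layer contributes only $\mathrm{poly}/m$ to $DG\,DG^\top$.

For part 4 we may now replace the neurons by ideal ones. Truncate each Gaussian at $\log m$ standard deviations. Apply Hoeffding's inequality on a $1/m$-net of the unit sphere of $\mu$, whose logarithmic size is at most $\mathrm{poly}$. The uniform error is at most $\mathrm{poly}/\sqrt m$.

The last assertion follows from $g^a=W_{L+1}h_L^a$, the forward coupling and Lemma 5. ∎

## Appendix B. Writing a Circuit as a Polynomial

### B.1 The polynomial

Pad the circuit to $s$ nodes, with inputs $1,\dots,n$ and output node $o$. We use registers $v_0,v_*,v_1,\dots,v_s$ and three homogeneous quadratic maps. Each map sets registers $0$ and $*$ to $v_0^2$, and none reads $v_*$.

- **Load** sends an input register to $v_0(v_0+v_i)/2$ and a gate register to $0$.
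- **Gate** sends an input register to $v_0v_i$, and a gate with predecessors $j,j'$ to $v_0^2-v_jv_{j'}$.
- **Not** sends register $i$ to $v_0^2-v_i^2$.

Let $J=3k+2$, so that $L=2J-1$. Let $Q_1,\dots,Q_{J-1}$ be Load followed by $k$ repetitions of (Gate, Not, Not). Starting from $(1,1,b,0,\dots,0)$, these maps end with $2v_o-1=f(b)$.

This computation tolerates errors. Suppose $v_0$ is kept at $1$, and every other register is perturbed by at most $10^{-4}$ initially and after each map. After Load the error is at most $0.01$. An error of $0.01$ grows to at most $0.021$ under Gate. The two Not maps bring it back below $0.01$, since one of them acts near $0$ and squares the error. So the final registers are correct to within $0.01$.

Divide the $d$ input variables into *blocks*. For $t\le J$ there are blocks $X_t,A_t,B_t$, each indexed by the registers. For $t<J$ there is a block consisting of one variable $Y_t$. The block $X_1$ comes first, so it contains the support of $\bar b$.

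Write $Q_{t,j}(A_t,B_t)$ for the bilinear form obtained from $Q_{t,j}$ by replacing each product $v_iv_{i'}$ with $A_{t,i}B_{t,i'}$. For a parameter $\omega=1/\mathrm{poly}$ chosen below, define
$$\begin{aligned}P={}&\sum_{t\le J}\sum_iX_{t,i}(A_{t,i}+B_{t,i})+A_{J,0}(2B_{J,o}-B_{J,0})\\&+\sum_{t<J}Y_t\Big(A_{t,*}B_{t,*}+\omega\sum_jX_{t+1,j}\,Q_{t,j}(A_t,B_t)\Big).\end{aligned}$$
Let $p\in\mathbb R^{\mathcal I}$ be its coefficient vector. The polynomial $P$ is multilinear, and **none of its monomials divides another**.

In this appendix, sets contain at most one variable from each block. The *type* of a set is the collection of blocks it meets. Types form a group under symmetric difference, which we write as a product. With $N_t=A_tB_tY_t$, the monomials of $P$ have types
$$X_tA_t,\qquad X_tB_t,\qquad N_t,\qquad N_tX_{t+1},\qquad A_JB_J .$$
A type is *readable* if it is a nonempty subset of one of these. We keep only the readable coordinates of $\Phi_l$. For a vector $r$ indexed by readable sets, put
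$$(\Gamma r)_V=\sum_{S:\,S\cap V=\emptyset}p_{S\cup V}\,r_S .$$
Appendix C shows that, after the large step, layer $l$ acts as $r\mapsto\Phi_l(\Gamma r)$.

### B.2 One round

The map $\Phi_l$ is positively homogeneous and $\mathrm{poly}$-Lipschitz. Define the matrix
$$\Phi_l'(\mu)_{S,V}=\tfrac12\mathbb E\big[H_l^S\Delta_l^V\operatorname{sign}\langle\mu,\Delta_l\rangle\big].$$

**Lemma 7.**

1. *If $\|\langle\mu,\Delta_l\rangle\|_{L^2}\ge1/\mathrm{poly}$, then*
$$\|\Phi_l(\mu+e)-\Phi_l(\mu)-\Phi_l'(\mu)e\|\le\mathrm{poly}\cdot\|e\|^{17/16}.$$
2. *Suppose $\mu$ is supported on a collection $\mathcal T$ of types. Then $\Phi_l(\mu)_S=0$ unless the type of $S$ is a product of an even number of members of $\mathcal T$. Also, $\Phi_l'(\mu)_{S,V}=0$ unless the type of $S$ is the type of $V$ times a product of an odd number of members of $\mathcal T$.*

*Proof.* Put $\zeta=\langle\mu,\Delta_l\rangle$ and $\zeta'=\langle e,\Delta_l\rangle$. We may assume $\|e\|\le1$. The remainder in coordinate $S$ is at most $\mathbb E\big[|H^S\zeta'|\,\mathbf 1\{|\zeta|\le|\zeta'|\}\big]$.

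Carbery and Wright (2001) show that a polynomial $\zeta$ of degree at most four in Gaussian variables satisfies $\Pr(|\zeta|\le t\|\zeta\|_{L^2})=O(t^{1/4})$. Together with Chebyshev's inequality, this gives
$$\Pr(|\zeta|\le|\zeta'|)\le\Pr(|\zeta'|>\|e\|^{1/2})+\Pr(|\zeta|\le\|e\|^{1/2})\le\mathrm{poly}\cdot\|e\|^{1/8}.$$
Cauchy–Schwarz proves part 1.

Flipping the signs of some blocks preserves the ideal law. It multiplies $H^S$ and $\Delta^V$ by $\chi(S)$ and $\chi(V)$, where $\chi$ is a character of the group of types, and every character arises in this way. If $\chi$ takes a constant value $\chi_0$ on $\mathcal T$, the two expectations are multiplied by $\chi(S)$ and by $\chi(S)\chi(V)\chi_0$. When the stated condition fails, some such character makes the factor equal to $-1$. ∎

Call a register vector $v$ *regular* if $v_0=1$, $v_*\ge1/2$ and $\|v\|_\infty\le2$. In round $t$ we place $v$ on the coordinates of type $X_t$. For $t<J$, define
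$$\mathcal F_t=\Phi_{2t}\circ\Gamma\circ\Phi_{2t-1}\circ\Gamma .$$

**Lemma 8.** *There is $\omega=1/\mathrm{poly}$ such that the following hold for every regular $v$, with scalars $\beta,\beta'\in[1/\mathrm{poly},\mathrm{poly}]$ depending on $t$ and $v$.*

1. *For $t\le J$, $\Phi_{2t-1}(\Gamma v)=\beta\,v\otimes v$, supported on type $A_tB_t$.*
2. *For $t<J$, $\mathcal F_t(v)$ is supported on type $X_{t+1}$, and $\|\mathcal F_t(v)/\beta'-Q_t(v)\|_\infty\le10^{-5}$.*

*Proof.* As a polynomial,
$$\Gamma v=\sum_iv_i(A_{t,i}+B_{t,i})+\omega Y_{t-1}\sum_jv_jQ_{t-1,j}(A_{t-1},B_{t-1}),$$
where the last term is absent for $t=1$. Its types are $A_t$, $B_t$ and $N_{t-1}$. The only readable even product of these is $A_tB_t$.

For $S=\{A_{t,i},B_{t,j}\}$ we have $H^S=Z^S/2+\sigma''(0)Z^{A_{t,i}}Z^{B_{t,j}}$, and $Z^S$ is independent of $\langle\Gamma v,\Delta\rangle$. The latter depends on the variables $Z^{A_{t,i}},Z^{B_{t,i}}$ only through the standard Gaussian $\zeta$ proportional to $\sum_iv_i(Z^{A_{t,i}}+Z^{B_{t,i}})$. Conditioning on $\zeta$ gives $\Phi_{2t-1}(\Gamma v)_S=\beta v_iv_j$, where
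$$\beta=\frac{\sigma''(0)\operatorname{Var}Z^{A_{t,0}}}{4\|v\|^2}\,\mathbb E\big[(\zeta^2-1)\,|\langle\Gamma v,\Delta\rangle|\big].$$

If $\omega=0$, then given $\zeta$ the variable $\langle\Gamma v,\Delta\rangle$ is a centered Gaussian with variance $a_0+a_1\zeta^2$. Here $a_0,a_1\le\mathrm{poly}$ and $a_1\ge1/\mathrm{poly}$, by Lemma 5. Gaussian integration by parts shows that the expectation equals
$$\sqrt{2/\pi}\;\mathbb E\frac{a_1\zeta^2}{\sqrt{a_0+a_1\zeta^2}}\ge\frac1{\mathrm{poly}}.$$
A positive $\omega$ changes it by at most $\mathrm{poly}\cdot\omega$. This proves part 1.

Next, for $t<J$,
$$\Gamma(v\otimes v)=Y_t\Big(v_*^2+\omega\sum_jQ_{t,j}(v)X_{t+1,j}\Big).$$
The types are $Y_t$ and $Y_tX_{t+1}$, so the image under $\Phi_{2t}$ has type $X_{t+1}$. We expand around $v_*^2Y_t$, whose image is zero. Abbreviate $Y_t$ by $Y$ and $X_{t+1,j}$ by $j$. Since $\sigma'''(0)=0$,
$$\Delta^{Yj}=\tfrac12U^{Yj}+\sigma''(0)\big(U^YZ^j+U^jZ^Y+U^\emptyset Z^{Yj}\big).$$
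Hence the derivative maps coordinate $Yj$ to coordinate $j$ alone, with coefficient
$$\beta''=\tfrac14\sigma''(0)\operatorname{Var}(Z^j)\,\mathbb E[U^Y\operatorname{sign}\Delta^Y].$$
Given $Z^Y$, the last expectation equals $\operatorname{Var}(U^Y)/\sqrt{2\pi\operatorname{Var}(\Delta^Y\mid Z^Y)}$. Since $2t<L$, Lemma 5 gives $\beta''\ge1/\mathrm{poly}$. By Lemma 7,
$$\mathcal F_t(v)=\beta\beta''\omega\,\big(Q_t(v)+O(\mathrm{poly}\cdot\omega^{1/16})\big).$$
The $\mathrm{poly}$ factors in these estimates do not depend on $\omega\le1$. So a small enough $\omega=1/\mathrm{poly}$ proves both parts. ∎

### B.3 Errors do not accumulate

Errors in the registers are handled by the Not maps. We must also control errors in all the other coordinates.

Let $\mathcal J_t$ be the derivative of $\mathcal F_t$ at any regular vector, followed by deletion of the coordinates of type $X_{t+1}$.

**Lemma 9.** *$\mathcal J_{t+2}\mathcal J_{t+1}\mathcal J_t=0$.*

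*Proof.* Let $\mathcal E_t$ be spanned by the coordinates whose type is a nonempty subset of $N_{t-1}X_t$ other than $X_t$. Let $\mathcal E_t'\subseteq\mathcal E_t$ be spanned by those whose type does not contain all of $N_{t-1}$. It suffices to prove
$$\operatorname{range}\mathcal J_t\subseteq\mathcal E_{t+1},\qquad\mathcal J_t\mathcal E_t\subseteq\mathcal E'_{t+1},\qquad\mathcal J_t\mathcal E_t'=0 .$$

We follow types $S\to V\to S'\to V'\to S''$ through the four factors of the derivative. The map $\Gamma$ replaces a type by its complement in a monomial type that contains it. The maps $\Phi'$ obey Lemma 7.

In the last step, $S''$ is $V'Y_t$ or $V'Y_tX_{t+1}$. So one of $V'$ and $S''$ contains $Y_t$, and every readable type containing $Y_t$ lies in $N_tX_{t+1}$. Thus
$$V',S''\subseteq N_tX_{t+1},\quad\text{and they contain the same blocks among }A_t,B_t. \tag{7}$$
This proves the first inclusion.

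Now let $S$ be a type of $\mathcal E_t$. It meets $N_{t-1}$, so $V$ is one of $X_{t-1}$, $N_{t-1}\setminus S$ and $N_{t-1}X_t\setminus S$. In particular, $V$ does not contain all of $N_{t-1}$. The type $S'$ is $V$ times one of $A_t$, $B_t$, $N_{t-1}$ and $A_tB_tN_{t-1}$. The last product contains $A_t$ and meets $N_{t-1}$, so it is not readable. Two cases remain.

- Suppose $S'=VN_{t-1}$. This is not readable for $V=X_{t-1}$. Otherwise $S'\subseteq N_{t-1}X_t$, and $S'$ meets $N_{t-1}$ in the same blocks as $S$. Then $V'$ is disjoint from $N_tX_{t+1}$, so (7) forces $V'=\emptyset$. Hence $S'$ is itself a monomial type, which requires $S\supseteq N_{t-1}$.
- Suppose $S'=VA_t$ or $S'=VB_t$. Readability forces $V\subseteq\{X_t\}$, which again requires $S\supseteq N_{t-1}$. The complement $V'$ lacks $A_t$ or $B_t$.

So nothing survives unless $S\supseteq N_{t-1}$. Whatever survives lacks $A_t$ or $B_t$, by (7). These are the two remaining claims. ∎

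**Lemma 10.** *There is $\nu_0=1/\mathrm{poly}$ with the following property. Let $r_0$ be a positive multiple of a vector within $\nu_0$ of $\bar b$, placed on singletons. Suppose that, for $1\le l\le l_0\le L$,*
$$r_l=\lambda_l\big(\Phi_l(\Gamma r_{l-1})+\xi_l\big),\qquad\lambda_l>0,\qquad\|\xi_l\|\le\nu_0\|r_{l-1}\| .$$
*Then $\|r_l\|\ge\lambda_l\|r_{l-1}\|/\mathrm{poly}$ for $l\le l_0$. If $l_0=L$, then also*
$$f(b)\langle p,r_L\rangle\ge\|r_L\|/\mathrm{poly}.$$

*Proof.* We show by induction that $r_{2t-2}$ is a positive multiple of $v^t+e^t$, where:

- $v^t$ is regular, has type $X_t$, and follows the computation of Section B.1 with perturbations at most $10^{-4}$;
- $e^t$ has no coordinates of type $X_t$, and $\|e^t\|\le6N^3\nu_0$.

Here $N\ge2$ is a $\mathrm{poly}$ bound, independent of $\nu_0$, that is specified next.

Apply Lemmas 7 and 8 to one round, and divide by the new register $0$, which is at least $1/\mathrm{poly}$. The hypothesis of Lemma 7 holds because the variables $\Delta^V$ are orthogonal and $v^t$ is regular. We get
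$$e^{t+1}=\tilde{\mathcal J}_te^t+\zeta_t,\qquad\|\tilde{\mathcal J}_t\|\le N,\qquad\|\zeta_t\|\le N(\|e^t\|^{17/16}+\nu_0),$$
where $\tilde{\mathcal J}_t$ is a scalar multiple of $\mathcal J_t$.

Choose $\nu_0$ so that $(6N^3\nu_0)^{17/16}\le\nu_0$. Then each $\zeta_t$ has norm at most $2N\nu_0$, and so does $\zeta_0:=e^1$. By Lemma 9, only the last three of these vectors contribute to $e^{t+1}$. Hence $\|e^{t+1}\|\le6N^3\nu_0$.

Before normalization, the new registers divided by $\beta'$ are within $10^{-5}+\mathrm{poly}\cdot\nu_0\le2\cdot10^{-5}$ of $Q_t(v^t)$. After normalization they are within $10^{-4}$. This completes the induction.

The norm bounds follow because each main term in Lemma 8 has a coordinate of size at least $1/\mathrm{poly}$. Finally, $r_L$ is a positive multiple of $\beta\,v^J\otimes v^J+O(\mathrm{poly}\cdot\nu_0)$, and $\langle p,v^J\otimes v^J\rangle=2v^J_o-1$ is within $0.02$ of $f(b)$. ∎

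## Appendix C. The Large Step

**Lemma 11.** *Assume the conclusions of Lemma 6. Let $\vartheta\in\mathfrak B$ and*
$$\vartheta'=\vartheta+\lambda\big(DG(\vartheta)^\top p'+E\big),$$
*where $\|p'-p\|\le\mathrm{poly}\cdot\nu$, $\|E\|\le\rho^{0.1}$ and $\lambda\ge\rho^{-2}$. Then $f(b)\,g_{\vartheta'}(x)\ge1/\epsilon$ whenever $\|x/\rho-\bar b\|\le\nu$.*

*Proof.* Let $z_l',h_l'$ be the new preactivations and activations at $x$. Taylor coefficients refer to the network before the step. Define
$$r_0=x,\quad H_0=\|x\|,\qquad (r_l)_S=\langle h_l^S,h_l'\rangle_m,\quad H_l=\|h_l'\|_m .$$
The new weight matrices are
$$W_l'=\frac\lambda m\Big(\sum_ap_a'(\nabla_{W_l}g)^a+O^*(\rho^{0.1})\Big),$$
where the error term includes the old matrix.

Put $\lambda_1=\alpha\lambda m^{-3/2}$, and $\lambda_l=\alpha\lambda m^{-1/2}$ for $l\ge2$. By (3), the product rule and part 2 of Lemma 6,
$$\Big\|z_l'/\lambda_l-\sum_V(\Gamma r_{l-1})_V\,\delta_l^V\Big\|_m\le\mathrm{poly}\cdot\nu H_{l-1}.$$

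Assume inductively that $H_{l-1}\le\mathrm{poly}\cdot\|r_{l-1}\|$ and $\lambda_l\|r_{l-1}\|\ge m$. Both hold for $l=1$. Since $\sigma(t)-t_+$ is bounded,
$$\Big\|h_l'/\lambda_l-\Big(\sum_V(\Gamma r_{l-1})_V\,\delta_l^V\Big)_+\Big\|_m\le\mathrm{poly}\cdot\nu\|r_{l-1}\|. \tag{8}$$
Take inner products with $h_l^S$ and use part 4 of Lemma 6. This gives the recursion of Lemma 10, because $\mathrm{poly}\cdot\nu\le\nu_0$. Therefore $\|r_l\|\ge\lambda_l\|r_{l-1}\|/\mathrm{poly}\ge1$.

The right side of (8) is at most $\|r_{l-1}\|$. Hence $H_l\le\mathrm{poly}\cdot\lambda_l\|r_{l-1}\|\le\mathrm{poly}\cdot\|r_l\|$, with a factor that does not depend on the one in the induction hypothesis. This closes the induction.

The output is $\lambda\big(\langle p,r_L\rangle+O(\mathrm{poly}\cdot\nu H_L)\big)$. By Lemma 10, its product with $f(b)$ is at least $\lambda/\mathrm{poly}\ge1/\epsilon$. ∎

## Appendix D. Proof of Theorem 1

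### D.1 The distribution

Let $P_j$ be the degree-$j$ part of $P$. Using the numbers from Lemma 5, define
$$q=P_2+\frac{k_3}{k_2}P_3+\frac{k_4}{k_2}P_4,\qquad\kappa=\rho^{4.5}.$$
Then $Kp=(k_2+k'\|x\|^2)\,q$ modulo terms of degree at least five.

Abbreviate $X_{1,0}$ and $A_{1,0}$ by $X_0$ and $A_0$. Set $\Xi(b)=\rho(\bar b+\xi)$. Every coordinate of $\xi$ except $A_0$ is independent and uniform on $[-1/m,1/m]$. The coordinate $A_0$ is determined by the equation
$$q(\Xi(b))=\kappa .$$

Since $q$ is multilinear, this is a linear equation. After division by $\rho^2$, the coefficient of the unknown is $1+O(1/m)$ and does not involve $b$. The remaining terms are affine in $b$. They have size at most $\mathrm{poly}/m$, because every monomial of $P$ has a variable outside $X_1$. Thus $\Xi$ is affine, and $\|\xi\|\le\mathrm{poly}/m\le\nu\le\epsilon$.

### D.2 Coordinates on the level set

Call a monomial *reduced* if $X_0A_0$ does not divide it, and let $\mathcal R\subseteq\mathcal I$ index the reduced monomials. Modulo degree five, every $G\in\mathbb R^{\mathcal I}$ can be written as
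$$G=(\gamma_0+\chi)\,q+\sum_{a\in\mathcal R}\gamma_ax^a,\qquad\chi(0)=0, \tag{9}$$
where $\chi$ is a polynomial and all coefficients are at most $\mathrm{poly}\cdot\|G\|$.

To obtain (9), write $P_2=X_0A_0+P'$, where $P'$ does not involve $A_0$. Divide the lowest homogeneous part of $G$ by $P_2$, which takes at most two substitutions of $P_2-P'$ for $X_0A_0$. Subtract the corresponding multiple of $q$ and continue with the next degree.

The vector $\gamma=(\gamma_0,\gamma_{\mathcal R})$ is unique. Indeed, the lowest homogeneous part of a nonzero multiple of $q$ is a multiple of $P_2$. Its leading monomial, in a lexicographic order with $A_0$ first, is not reduced.

Write $\gamma=\Lambda G$. The linear map $\Lambda$ has norm at most $\mathrm{poly}$, and so does its right inverse given by $\chi=0$. Hence $\tilde K=\Lambda K\Lambda^\top$ has eigenvalues in $[1/\mathrm{poly},\mathrm{poly}]$.

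No monomial of $P$ divides another, so $\langle p,\chi q\rangle=0$ whenever $\chi(0)=0$. Consequently there is a vector $c^*$ with $\|c^*\|\le\mathrm{poly}$ such that
$$p=\Lambda^\top c^*,\qquad\tilde Kc^*=\Lambda Kp=(k_2,0). \tag{10}$$

From now on, $\gamma=\Lambda G(\vartheta)$ and $\phi(x)=(\kappa,(x^a)_{a\in\mathcal R})$. By Lemma 6 and (9), on the support of the data and throughout $\mathfrak B$,
$$g(x)=\langle\gamma,\phi(x)\rangle+O^*(\rho^5),\qquad\|D\gamma\,D\gamma^\top-\tilde K\|\le\mathrm{poly}\cdot\nu. \tag{11}$$
The first estimate also holds after one or two derivatives in $\vartheta$.

**Lemma 12.** *For every vector $\gamma$,*
$$\|\langle\gamma,\phi\rangle\|_{L^2}\ge\frac{\kappa|\gamma_0|+\rho^4\|\gamma_{\mathcal R}\|}{m^{O(1)}} .$$

*Proof.* In the variables $x/\rho$, this function is a reduced polynomial $\pi$ with coefficient vector $(\kappa\gamma_0,(\rho^{|a|}\gamma_a)_a)$. Write $\pi=\sum_{j=0}^4\pi_jA_0^j$. The polynomials $\pi_1,\dots,\pi_4$ do not involve $X_0$. On the support, $A_0=-P'/X_0+O^*(\rho)$. Therefore
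$$X_0^4\pi=\tilde\pi+O^*(\rho)\|\pi\|,\qquad\text{where}\quad\tilde\pi=\sum_{j=0}^4\pi_j(-P')^jX_0^{4-j}$$
and norms of polynomials are coefficient norms.

For polynomials of bounded degree, the norm of a product is at least a constant times the product of the norms, regardless of the number of variables (Beauzamy et al., 1990). For $j\ge1$, the coefficient of $X_0^{4-j}$ in $\tilde\pi$ is $\pi_j(-P'|_{X_0=0})^j$ plus terms involving only $\pi_{j+1},\dots,\pi_4$. Also, $\|P'|_{X_0=0}\|\ge1$. Taking $j=4,3,2,1$ in turn, and then solving for $\pi_0$, gives $\|\pi\|\le\mathrm{poly}\cdot\|\tilde\pi\|$.

Given $b$, the variables of $\tilde\pi$ are uniform on a cube of side $2/m$ whose center has entries in $\{0,\pm1\}$. Since $\deg\tilde\pi\le8$, expansion in products of Legendre polynomials gives $\|\tilde\pi\|_{L^2}\ge\|\tilde\pi\|/m^{O(1)}$. This dominates the error $O^*(\rho)\|\pi\|$. ∎

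### D.3 The small steps

The logistic loss equals $\log2-yg/2+\ell_0(g)$, where $\ell_0(g)=\log\cosh(g/2)$. In $\mathfrak B$ we have $|g|\le1$ on the support, so $\ell_0''(g)\in[1/8,1/4]$. Define
$$F(\vartheta)=\mathbb E\,\ell_0(g(x)),\qquad c(\vartheta)=\mathbb E[\ell_0'(g(x))\,\phi(x)].$$
Then $F=\Theta(\|g\|_{L^2}^2)$. From (11) and the inequality $g\ell_0'(g)\ge\ell_0(g)+g^2/16$, we get
$$\nabla F=D\gamma^\top c+O^*(\rho^5\sqrt F),\qquad\langle\gamma,c\rangle\ge F-O^*(\rho^{10}). \tag{12}$$

The label term is negligible. For fixed $\Xi$, the Taylor polynomial of $\nabla g(x)$ of degree 20 has degree at most 20 in $b$. So (1) and Lemma 6 give $\mathbb E[y\nabla g]=O^*(\rho^{21})$. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon/8$ every mini-batch gradient taken in $\mathfrak B$ is within $\rho^{21}$ of its mean.

Interpolate the small steps linearly, giving each one duration $\rho^{30}$. They end at time $t_1=\Theta(\rho^{-8.9})$. As long as the path stays in $\mathfrak B$,
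$$\|\dot\vartheta+\nabla F\|\le\rho^{20},\qquad\dot F\le-\tfrac12\|\nabla F\|^2+\rho^{40}. \tag{13}$$

We condition on Lemma 6, on the mini-batch estimate, and on the event that, at initialization,
$$\|G\|\le\mathrm{poly},\qquad\langle p,G\rangle\le-1/\mathrm{poly}. \tag{14}$$
Given typical hidden layers, $\langle p,G\rangle$ is a centered Gaussian with variance at least $1/\mathrm{poly}$. So the bounds in (14) can be chosen to make all three events hold together with probability at least $1/2-\epsilon$.

**Step 1: the path stays in $\mathfrak B$.** Work up to time $t_1$ or the first exit from $\mathfrak B$, whichever comes first. Let $N=1+\max_t\|\gamma(t)\|$ over this interval. By Lemma 6, $N\le m^{O(1)}$.

Whenever $F\ge\rho^{9.5}$, (11) and (12) give $\|\nabla F\|\ge F/(\mathrm{poly}\cdot N)$. Then (13) gives $\dot F\le-F^2/(\mathrm{poly}\cdot N^2)$. Since $1/t_1\ge\rho^{9.5}$, it follows that
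$$F(t)\le\mathrm{poly}\cdot N^2/t. \tag{15}$$

By (13), (15) and Cauchy–Schwarz, the integral of $\|\nabla F\|$ over any interval $[t,2t]$ is at most $\mathrm{poly}\cdot N$. There are $O(\log t_1)\le\mathrm{poly}$ dyadic intervals after time $1$, and the interval $[0,1]$ contributes $O^*(\rho)$. Also, $\int\rho^5\sqrt F\,dt=O^*(\rho^{0.55})$. Hence
$$\int\|\dot\vartheta\|\,dt+\int\|c\|\,dt\le\mathrm{poly}\cdot N .$$
By (11)–(13), we can therefore write
$$\dot\gamma=-\tilde Kc+\zeta,\qquad\int\|\zeta\|\,dt\le\mathrm{poly}\cdot\nu N. \tag{16}$$

Combining (12) and (16) gives
$$\frac{d}{dt}\,\gamma^\top\tilde K^{-1}\gamma\le O^*(\rho^{10})+\mathrm{poly}\cdot N\|\zeta\| .$$
Integrating and using (14) yields $N^2\le\mathrm{poly}+\mathrm{poly}\cdot\nu N^2$. So $N\le\mathrm{poly}$, and the length of the path is at most $\mathrm{poly}$. This bound does not depend on $R$. We take $R$ to be twice the bound, and then the path never leaves $\mathfrak B$.

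**Step 2: the slow coordinate survives.** By (10) and (16),
$$\frac d{dt}\langle c^*,\gamma\rangle=-k_2c_0+\langle c^*,\zeta\rangle .$$
We have $|c_0|=O(\kappa\sqrt F)$, so (15) gives $\int|c_0|\,dt\le\mathrm{poly}\cdot\rho^{0.05}$. Thus $\langle c^*,\gamma\rangle=\langle p,G\rangle$ changes by at most $\mathrm{poly}\cdot\nu$. By (14), at time $t_1$,
$$\langle c^*,\gamma\rangle\le-1/\mathrm{poly}. \tag{17}$$

At that time $\sqrt F=O^*(\rho^{4.45})$. Lemma 12 and (11) give $\|\gamma_{\mathcal R}\|=O^*(\rho^{0.45})$, so (17) forces $|\gamma_0|\ge1/\mathrm{poly}$. A second use of Lemma 12 gives $F\ge\rho^9/m^{O(1)}$. By (12), at time $t_1$,
$$\langle\gamma,c\rangle>0,\qquad\|c\|\ge\rho^9/m^{O(1)}. \tag{18}$$

**Step 3: the other coordinates come to rest.** Put $w=\nabla F$. Let $\mathcal B$ be the operator from parameter space to $L^2$ given by $\mathcal Bv=\sqrt{\ell_0''(g)}\,\langle\nabla g,v\rangle$. For $t\ge t_1/2$, (11), (12) and (15) give
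$$\nabla^2F=\mathcal B^*\mathcal B+\sum_ac_a\nabla^2\gamma_a+O^*(\rho^{9.45})=\mathcal B^*\mathcal B+O^*(\|w\|+\rho^{9.45}).$$
Therefore
$$\dot w=-\mathcal B^*\mathcal Bw+O^*(\|w\|^2+\rho^{18}). \tag{19}$$

Let $t_2=\rho^{-8.7}$. By (13) and (15), there is a time $t_0\in[t_1-2t_2,\,t_1-t_2]$ at which
$$\|w\|^2=O^*\big(1/(t_1t_2)\big)=O^*(\rho^{17.6}).$$
As long as $\|w\|\le2\max\{\|w(t_0)\|,\rho^{8.8}\}$, (19) bounds its total growth by $O^*(t_2\rho^{17.6})=O^*(\rho^{8.9})$. So this inequality is never violated, and $\|w\|=O^*(\rho^{8.8})$ throughout $[t_0,t_1]$.

Let $\Pi$ project onto the row space of $D\gamma_{\mathcal R}$. By (11), Lemma 12 and Lemma 6,
$$\|\mathcal B\Pi v\|\ge\frac{\rho^4\|\Pi v\|}{m^{O(1)}},\qquad\|\mathcal B(I-\Pi)\|=O^*(\kappa),\qquad\|\dot\Pi\|=O^*(\rho^{8.8}).$$
On $[t_0,t_1]$ we then have
$$\begin{aligned}\frac d{dt}\|\Pi w\|^2&=-2\langle\mathcal B\Pi w,\mathcal Bw\rangle+O^*(\rho^{26.4})\\&\le-\|\mathcal B\Pi w\|^2+\|\mathcal B(I-\Pi)w\|^2+O^*(\rho^{26.4})\\&\le-\frac{\rho^8}{m^{O(1)}}\|\Pi w\|^2+O^*(\rho^{26.4}).\end{aligned}$$
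Since $\rho^8(t_1-t_0)\ge\rho^{-0.7}$, Grönwall's inequality gives $\|\Pi w\|=O^*(\rho^{9.2})$ at time $t_1$.

**Step 4: the gradient has the right direction.** At time $t_1$,
$$D\gamma_{\mathcal R}\,w=D\gamma_{\mathcal R}\,\Pi w=O^*(\rho^{9.2}).$$
By (11), (12) and (18), the $\mathcal R$-part of $\tilde Kc$ therefore has norm at most $\mathrm{poly}\cdot\nu\|c\|$. Put $\tau=-(\tilde Kc)_0/k_2$. Comparing with (10) and inverting $\tilde K$ gives
$$c=-\tau\big(c^*+O(\mathrm{poly}\cdot\nu)\big).$$
By (17) and (18), $\tau$ is positive and at least $\rho^9/m^{O(1)}$.

By (12), the negative gradient used in the last step equals $\tau(DG^\top p'+E)$, where
$$p'=-\Lambda^\top c/\tau=p+O(\mathrm{poly}\cdot\nu),\qquad\|E\|=O^*(\rho^{0.45})\le\rho^{0.1}.$$
The step size in $\vartheta$ is $\rho^{-12}$. So Lemma 11 applies with $\lambda=\rho^{-12}\tau\ge\rho^{-2}$, and Theorem 1 follows. ∎

## Appendix E. Proofs from Section 4

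**Proof of Theorem 3.** We use a result of Maass (1997), in the form stated by Vardi and Shamir (2020). On Boolean inputs, the sign of a ReLU network of constant depth and polynomial width, with arbitrary real weights, is computable in $\mathrm{TC}^0$.

Choose $\{f_n\}\in\mathcal C_\alpha\setminus\mathrm{TC}^0$. Call a distribution *$j$-hard* if $\mathbb E[f_n\operatorname{sign}h]\le n^{-j}$ for every ReLU network $h$ of depth at most $j$ and width at most $n^j$. Let $j(n)\le n$ be the largest $j$ for which a $j$-hard distribution exists, and let $\mathcal D_n$ be such a distribution. Every distribution is $0$-hard.

We claim that $j(n)$ is unbounded. Suppose instead that $j(n)<j$ for all $n$. For $n\ge j$, the minimax theorem gives a distribution over networks of depth at most $j$ and width at most $n^j$ such that
$$\mathbb E_h[f_n(b)\operatorname{sign}h(b)]>n^{-j}\qquad\text{for every }b .$$
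By Hoeffding's inequality and a union bound, $f_n$ is the majority of $O(n^{2j+1})$ such signs. This puts $\{f_n\}$ in $\mathrm{TC}^0$, a contradiction.

For $t$ uniform on $[-1,1]$, we have $(1-yh)_+\ge1-y\,\mathbb E_t\operatorname{sign}(h-t)$. So every network of depth at most $j(n)$ and width at most $n^{j(n)}$ has hinge loss at least $1-n^{-j(n)}$ on $(f_n,\mathcal D_n)$.

Multiply $f_n$ by the parity of 21 new uniform bits and apply Theorem 1 with $\epsilon=1/6$. Gradient descent learns the resulting problem. By (2), after conditioning on the new bits, the same lower bound holds for this problem. Since $j(n)$ is unbounded, no class of constant depth and polynomial width weakly approximates it. ∎

**Proof of Theorem 4.** The function $F_n$ has a circuit of size $O(n)$ and depth $O(\log n)$. With $\epsilon=1/6$, both $M$ and $1/\rho$ are therefore polynomial in $n$. All Fourier coefficients of $F_n$ have absolute value $2^{-n}$, so (1) holds for large $n$. Theorem 1 gives the first claim.

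For the lower bound we use the rounding argument of Malach et al. (2021). By (2), and because $\Xi$ has bounded coefficients, it is enough to consider Boolean inputs.

The matrix $[F_n(b,b')]$ is a tensor power of a $2\times2$ Hadamard matrix. Hence its correlation with any product $\varphi(b)\varphi'(b')$ of functions bounded by $1$ is at most $2^{-n/2}$.

In a given neuron, round the contribution of $b'$ to the preactivation to a multiple of $2^{-n/4}$. This changes the neuron by $O(2^{-n/4})$. It also turns the neuron into a sum of $n^{O(1)}2^{n/4}$ products, each bounded by $n^{O(1)}$. So the whole network $h$ satisfies $\mathbb E[F_nh]\le n^{O(1)}2^{-n/4}$. Its hinge loss is at least $1-\mathbb E[F_nh]\ge1-2^{-\Omega(n)}$. ∎
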